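\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathcal H}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathbf e}
\newcommand{\RR}{\mathcal R}
\newcommand{\EE}{\mathcal E}

\begin{document}
\title{\bf A transposition principle for two-operator splitting methods and its failure for three operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study splitting methods with constant real coefficients, finite memory and one call to each operator per iteration. Reversing the data flow of such a method gives its transpose. For example, the forward-reflected-backward and reflected forward-backward methods are transposes of each other. For two operators, each either maximal monotone or cocoercive with a given constant, we prove that a method is convergent if and only if its transpose is. Here convergent means that the method has no idle memory and converges weakly, with square-summable steps, on every solvable problem in every real Hilbert space. No Lyapunov function or nonexpansiveness of the iteration is assumed. The two methods also have the same worst-case asymptotic linear rate, provided that each of the two oracles ranges over all maps $a\Id+rN$ with $a,r$ fixed and $N$ nonexpansive. The principle fails for three operators: a convergent variant of the Davis--Yin method has a transpose that diverges exponentially in $\mathbb R^5$. It also fails for two operators when they are restricted to subdifferentials. Forward operators that are only monotone and Lipschitz are not covered.
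\end{abstract}

\section{Introduction}
Let $A$ and $C$ be maximal monotone operators on a real Hilbert space $\HH$, and let $B$ be $\beta$-cocoercive. Two standard ways of finding a zero of $A+B$ are the forward-reflected-backward (FRB) method of Malitsky and Tam \cite{MT} and the reflected forward-backward (RFB) method of Cevher and V\~u \cite{CV}:
\[
x^{k+1}=J_{\gamma A}\big(x^k-\gamma(2Bx^k-Bx^{k-1})\big),\qquad
x^{k+1}=J_{\gamma A}\big(x^k-\gamma B(2x^k-x^{k-1})\big).
\]
They coincide for linear $B$, so linear counterexamples apply to both \cite{Shehu}. For nonlinear $B$ they have been analyzed separately, and so have their extensions \cite{RT}. For the inclusion $0\in Ax+Bx+Cx$, Wang, Xia and Cai \cite{WXC} recently proposed
\begin{equation}\label{wxc}
\begin{cases}
x^{k+1}=J_{\gamma C}(z^k-\gamma By^k),\\
y^{k+1}=J_{\gamma A}(2x^{k+1}-z^k),\\
z^{k+1}=z^k+\lambda(y^{k+1}-x^{k+1}).
\end{cases}
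\end{equation}
For $\lambda=1$ this is RFB when $A=0$ and FRB when $C=0$.

A symmetry explains this unification. A splitting method is a linear system connected to its operators, and the linear system can be transposed. The transpose of \eqref{wxc} is again \eqref{wxc}, with $A$ and $C$ exchanged, and the transpose of FRB is RFB. For linear operators, transposing the method and passing to adjoint operators replaces the iteration map by its adjoint. A nonlinear iteration has no adjoint, and there is no evident relation between the orbits of the two methods. This leads to the question studied here: \emph{does the convergence of a splitting method imply the convergence of its transpose?}

We consider methods with constant real coefficients, finite memory and one call to each operator per iteration. Convergence is understood as in Definition~\ref{conv}: it is required on all solvable problems in all Hilbert spaces, with square-summable steps and no idle memory. The answer depends on the number of operators.
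\begin{enumerate}
\item For two operators, each maximal monotone or cocoercive, a method is convergent if and only if its transpose is (Theorem~\ref{main}). The statement includes parameters on the boundary of the convergence region.
\item For two operators in the classes \eqref{class}, which include strongly monotone ones, the worst-case asymptotic linear rates are equal (Theorem~\ref{rate}). In particular, any fixed finite linear combination of past values can be moved from the input of a forward operator to its output, provided that the one at its output is moved to its input (Corollary~\ref{cor}).
\item Convergence is not preserved for the three-operator problem of \cite{WXC} (Theorem~\ref{three}). Nor is it preserved for the minimization of a sum of two convex functions (Theorem~\ref{convex}).
\end{enumerate}
The first statement cannot be reduced to linear problems, because these do not decide convergence even for two operators (Remark~\ref{nonlin}).

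The closest idea that we know is the H-duality of Kim, Ozdaglar, Park and Ryu \cite{KOPR}, pursued for fixed-point problems in \cite{YKSR}. It reverses a finite-horizon method for one function or operator, and the duality theorem of \cite{KOPR} transfers Lyapunov proofs of a prescribed form. Our results concern two operators and transfer convergence itself. Our model of a method follows \cite{Ryu,MBG,UBTG}. The characterization in \cite{ACGN} treats averaged methods with minimal memory, and neither restriction is made here.

The proofs use the multipliers of Zames and Falb \cite{ZF}, whose use for convergence rates goes back to \cite{LRP,BLR}. Kharitenko and Scherer \cite{KS} showed that a strict multiplier test is also necessary for stability when the dimension is unrestricted, and our proof for linear rates follows that idea. Two further points are needed. First, transposition inverts the multipliers, which in general destroys their admissibility, but for two operators inverting them is equivalent to exchanging them. Second, the strict test always fails for merely monotone problems, because it degenerates at zero frequency. Most of Section~\ref{s31} deals with this degeneracy.

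Section~\ref{s2} collects notation and two lemmas. Section~\ref{s3} defines the transposed method and proves the positive results. Section~\ref{s4} gives the counterexamples, and Section~\ref{s5} discusses what remains open.

\section{Notations and preliminary results}\label{s2}
We write $J_A=(\Id+A)^{-1}$, and $\rightharpoonup$ denotes weak convergence. Real matrices act on tuples of vectors of $\HH$ in the usual way. A square matrix is \emph{stable} if its spectral radius is less than one. The notation $a\lesssim b$ means $a\le cb$ for a constant $c$ that depends only on the method and its parameters. Standard facts on monotone and nonexpansive operators can be found in \cite{BC}.

Every method will be brought into the form
\begin{gather}
z^{k+1}=\hat\Phi z^k+\hat\Psi q^k,\qquad p^k=\hat\Gamma z^k+\hat Dq^k,\label{lin}\\
q_i^k=N_ip_i^k\quad(i=1,\dots,n),\label{non}
\end{gather}
where $\hat D$ is strictly triangular and each $N_i:\HH\to\HH$ is nonexpansive. Then $q^k$ is a Lipschitz function of $z^k$. Let $E_i$ be the $i$th coordinate projection of $\mathbb C^n$, and set
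\[
S(\zeta)=\hat D+\hat\Gamma(\zeta I-\hat\Phi)^{-1}\hat\Psi,\qquad
Q_i(\zeta)=S(\zeta)^*E_iS(\zeta)-E_i .
\]
A power series in $\zeta^{-1}$ acts on sequences by convolution. Here $\zeta^{-1}$ is the delay, and sequences are extended by zero to $k<0$. Thus $p=Sq+\xi$, where $\xi^k=\hat\Gamma\hat\Phi^kz^0$.

A solution of \eqref{lin} alone is called a \emph{formal orbit}. Its \emph{gaps} are
\[
\gap_i(k,l)=\|p_i^k-p_i^l\|^2-\|q_i^k-q_i^l\|^2,\qquad
\gap_i(k)=\|p_i^k\|^2-\|q_i^k\|^2 .
\]
Gaps are additive under orthogonal direct sums. A \emph{positive measure} $\Sigma$ is a finite Borel measure with values in the positive semidefinite $n\times n$ complex matrices. The total mass of $\tr\Sigma$ is denoted by $|\Sigma|$.

\begin{lemma}\label{real}
{\rm 1.} If the gaps of a formal orbit are nonnegative up to time $K\le\infty$, then \eqref{non} holds up to time $K$ for some nonexpansive maps with $N_i0=0$.

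{\rm 2.} Let $\rho$ exceed the spectral radius of $\hat\Phi$, and let $\Sigma$ be a positive measure on $|\zeta|=\rho$. There is a formal orbit in some Hilbert space with
\begin{gather*}
\gap_i(k,l)=\int|\zeta^k-\zeta^l|^2\tr(Q_i\,d\Sigma),\qquad
\gap_i(k)=\rho^{2k}\int\tr(Q_i\,d\Sigma),\\
\|q^0\|^2=|\Sigma|,\qquad \|q^{k+1}-q^k\|^2=\rho^{2k}\int|1-\zeta|^2\tr d\Sigma,\qquad \|z^k\|=\rho^k\|z^0\|.
\end{gather*}
If $\hat\Phi$ is stable, then $\|z^0\|^2\lesssim|\Sigma|$ uniformly for $\rho$ near $1$.
\end{lemma}
\begin{proof}
Part 1 is Kirszbraun's extension theorem. For Part 2, write $d\Sigma=FF^*\tr d\Sigma$ with a measurable matrix function $F$, and regard $L^2(\tr\Sigma;\mathbb C^n)$ as a real Hilbert space. Take as the components of $q^k$, $p^k$ and $z^k$ the rows of $\zeta^kF$, $\zeta^kSF$ and $\zeta^k(\zeta I-\hat\Phi)^{-1}\hat\Psi F$.
\end{proof}

A \emph{multiplier} on the circle $|\zeta|=\rho$ is a function
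\begin{equation}\label{mult}
m(\zeta)=h_0+\sum_{j\ge1}h_j|1-\zeta^{-j}|^2,\qquad
h_0>0,\quad h_j\ge0,\quad\sum_{j\ge1}h_j(1+\rho^{-2j})<\infty .
\end{equation}
By the Wiener--L\'evy theorem, $\log m$ has an absolutely convergent Fourier series. Exponentiating its causal half gives $m=|d|^2$, where $d$ and $1/d$ are real power series in $\zeta^{-1}$ that converge absolutely on the circle. Put $\|w\|_K^2=\sum_{k=0}^K\rho^{-2k}\|w^k\|^2$. The next lemma is the classical argument of \cite{ZF}, written for nonexpansive maps.

\begin{lemma}\label{hard}
Let $N$ be nonexpansive with $N0=0$, let $(p^k)_{k\ge0}$ be any sequence in $\HH$, and let $q^k=Np^k$. Then, for every $K$,
\[
\|dq\|_K^2+h_0\big(\|p\|_K^2-\|q\|_K^2\big)\le\|dp\|_K^2 .
\]
\end{lemma}
\begin{proof}
Cut off $dp$ after time $K$ and apply $1/d$. This does not change $p^0,\dots,p^K$. We may therefore assume that $dp$ vanishes after time $K$ and that $\sum_k\rho^{-2k}\|p^k\|^2<\infty$. Parseval's identity gives
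\[
\|dp\|_K^2=\sum_{k\ge0}\rho^{-2k}\Big(h_0\|p^k\|^2+\sum_{j\ge1}h_j\|p^k-p^{k-j}\|^2\Big).
\]
The same expression in $q$ is at least $\|dq\|_K^2$. Comparing the two term by term proves the claim.
\end{proof}

\section{Algorithm and main theoretical results}\label{s3}
Consider the inclusion $0\in\sum_{i=1}^nA_ix$, and fix numbers $\gamma_i\ge0$. The \emph{oracle} of $A_i$ is $O_i=A_i$ if $\gamma_i=0$, and $O_i=(\Id-J_{\gamma_iA_i})/\gamma_i$ if $\gamma_i>0$. In the second case an oracle call is the same as a resolvent evaluation. A \emph{method} is an iteration
\begin{equation}\label{alg}
v^k=\Gamma z^k+Du^k,\qquad u_i^k=O_iv_i^k,\qquad z^{k+1}=\Phi z^k+\Psi u^k,
\end{equation}
where $z^k$ is a finite tuple of vectors, the four matrices are real, and $D$ is strictly lower or upper triangular. The points $x_i^k=v_i^k-\gamma_iu_i^k$ satisfy $u_i^k\in A_ix_i^k$. The \emph{transpose} of \eqref{alg} is
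\begin{equation}\label{talg}
v^k=\Psi^\top z^k+D^\top u^k,\qquad u_i^k=O_iv_i^k,\qquad z^{k+1}=\Phi^\top z^k+\Gamma^\top u^k .
\end{equation}
It has the same memory and calls the same oracles in the opposite order. From a zero initial state, \eqref{alg} gives $x=-Gu$, where
\[
G(\zeta)=\diag(\gamma_i)-D-\Gamma(\zeta I-\Phi)^{-1}\Psi
\]
is the \emph{transfer matrix}. The transfer matrix of \eqref{talg} is $G^\top$.

\begin{remark}
Order the calls in \eqref{wxc} as $C,A,B$, and put $\iota=\lambda/(\zeta-1)$. Then
\[
G=\gamma\begin{pmatrix}
\iota+1&\iota&\zeta^{-1}(\iota+1)\\
\iota+2&\iota+1&\zeta^{-1}(\iota+2)\\
\iota+2&\iota+1&\zeta^{-1}(\iota+2)
\end{pmatrix}.
\]
Transposing $G$ and exchanging $A$ with $C$ only moves the factor $\zeta^{-1}$ from the last column to the last row. This describes the same recursion, with the call of $B$ counted at the start of the next iteration. Hence the reductions $A=0$ and $C=0$ of \eqref{wxc} are transposes of each other for every $\lambda$, up to this indexing and the choice of state variables.
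\end{remark}

Throughout this section each oracle ranges over a class
\begin{equation}\label{class}
\{a_i\Id+r_iN:\ N\text{ nonexpansive}\},\qquad a_i\in\mathbb R,\quad r_i>0 .
\end{equation}
This covers resolvents of maximal monotone or maximal $\mu$-strongly monotone operators. It also covers forward operators that are $L$-Lipschitz, or $\beta$-cocoercive, or $\mu\Id$ plus a $\beta$-cocoercive operator.

Let $a=\diag(a_i)$ and $r=\diag(r_i)$, and define $p,q$ by $p=r^{1/2}v$ and $u=av+r^{1/2}q$. Then \eqref{alg} becomes \eqref{lin}--\eqref{non} with arbitrary nonexpansive $N_i$, where
\begin{equation}\label{normal}
\begin{aligned}
\hat\Phi&=\Phi+\Psi a(I-Da)^{-1}\Gamma,&\hat\Psi&=\Psi(I-aD)^{-1}r^{1/2},\\
\hat\Gamma&=r^{1/2}(I-Da)^{-1}\Gamma,&\hat D&=r^{1/2}(I-Da)^{-1}Dr^{1/2}.
\end{aligned}
\end{equation}
These formulas commute with transposition. In particular, passing to \eqref{talg} replaces $(\hat\Phi,S)$ by $(\hat\Phi^\top,S^\top)$.

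From now until Section~\ref{s4}, let $n=2$. If $M=\diag(m_1,m_2)$ is positive definite and $M^\sharp=\diag(m_2,m_1)$, then $M^\sharp=m_1m_2M^{-1}$. Therefore
\begin{equation}\label{swap}
\big\|(M^\sharp)^{1/2}S^\top(M^\sharp)^{-1/2}\big\|=\big\|M^{1/2}SM^{-1/2}\big\| .
\end{equation}
It remains to show that these scaled norms determine the behavior of the nonlinear iteration.

\subsection{Convergence analysis}\label{s31}
Fix $\beta_i\ge0$ with $\beta_i+\gamma_i>0$. Let $A_i$ range over the maximal monotone operators if $\beta_i=0$, and over the $\beta_i$-cocoercive operators otherwise. Then $O_i$ ranges over all $(\beta_i+\gamma_i)$-cocoercive maps. This is the class \eqref{class} with $a_i=r_i=1/(2\beta_i+2\gamma_i)$.

\begin{definition}\label{conv}
A method has \emph{no idle memory} if $\Phi z=z$ and $\Gamma z=0$ imply $z=0$. It is \emph{convergent} if it has no idle memory and the following holds in every real Hilbert space, for every solvable problem and every $z^0$: one has $\sum_k\|z^{k+1}-z^k\|^2<\infty$, the sequence $(z^k)$ converges weakly, and all $(x_i^k)$ converge weakly to one solution.
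\end{definition}

An idle direction never affects an oracle call and can be factored out of the state. Square summability is the usual output of a Lyapunov proof, such as the one in \cite{WXC}.

In the present variables, $p_i+q_i=u_i/\sqrt{r_i}$ and $p_i-q_i=2\sqrt{r_i}\,(x_i-\beta_iu_i)$. Define the column vectors $\ee,\ee'$ and the number $s$ by
\[
\ee=(e_1,e_2)=\frac{(\sqrt{r_1},\sqrt{r_2})}{\sqrt{r_1+r_2}},\qquad
\ee'=(e_2,-e_1),\qquad
s=\frac{\gamma_1+\gamma_2}{\gamma_1+\gamma_2+2\beta_1+2\beta_2}\in[0,1].
\]
Substitution shows that
\begin{equation}\label{cons}
x_1=x_2\ \text{ and }\ u_1+u_2=0\quad\Longleftrightarrow\quad
p=S_0q,\qquad S_0:=-\ee\ee^\top+s\,\ee'\ee'^\top .
\end{equation}
The matrix $S_0$ is symmetric and has norm one. With $N=N_1\times N_2$, the fixed points of the nonexpansive map $N\circ S_0$ thus correspond to the primal-dual solutions of the inclusion.

Suppose that $\hat\Phi$ is stable and $S(1)=S_0$, and put $\alpha=(1+s)e_1e_2>0$. For $\zeta=\rho\mathrm e^{\ii\omega}$ near $1$,
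\begin{equation}\label{local}
\ee^\top Q_i\ee=O(|1-\rho|+\omega^2),\qquad
\re\ee'^\top Q_i\ee=(-1)^i\alpha+O(|\zeta-1|).
\end{equation}
Indeed, the values at $\zeta=1$ follow from \eqref{cons}, and $\ee^\top Q_i\ee$ is smooth and even in $\omega$.

The link between a method and its transpose is the following condition.
\begin{quote}
{\bf(M)} $\hat\Phi$ is stable, $S(1)=S_0$, and there are multipliers $m_1,m_2$ on the unit circle with $m_1Q_1+m_2Q_2\preceq-|1-\zeta|^2I$.
\end{quote}
At $\zeta=1$ the matrix $m_1Q_1+m_2Q_2$ is negative semidefinite and its $(\ee,\ee)$ entry is zero. Its $(\ee',\ee)$ entry must then vanish, so \eqref{local} gives
\begin{equation}\label{equal}
m_1(1)=m_2(1).
\end{equation}

\begin{lemma}\label{suff}
A method satisfying {\rm(M)} is convergent.
\end{lemma}
\begin{proof}
An idle direction would be fixed by $\hat\Phi$, so there is none. Take a solvable problem and a fixed point $q^*$ of $N\circ S_0$. It defines a constant orbit. Subtract this orbit from all variables, so that $N0=0$.

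Factor $m_i=|d_i|^2$, and put $d=\diag(d_1,d_2)$, $\tilde S=dSd^{-1}$ and $\tilde q=dq$. By (M), there is $c>0$ such that
\begin{equation}\label{contr}
\tilde S^*\tilde S\preceq(1-c|1-\zeta|^2)I\qquad(|\zeta|=1).
\end{equation}
Apply Parseval's identity to $\tilde q$ cut off after time $K$. The jump created by the cutoff gives the third term in
\[
\|\tilde S\tilde q\|_K^2+c\|(1-\zeta^{-1})\tilde q\|_K^2+c\|\tilde q^K\|^2\le\|\tilde q\|_K^2 .
\]
We have $dp=\tilde S\tilde q+d\xi$, where $d\xi$ and the coefficients of $\tilde S$ are absolutely summable. Hence $\|dp\|_K^2\le\|\tilde S\tilde q\|_K^2+c'(1+\max_{k\le K}\|\tilde q^k\|)$, with $c'$ independent of $K$. Together with Lemma~\ref{hard}, this yields
\[
c\|\tilde q^K\|^2+c\|(1-\zeta^{-1})\tilde q\|_K^2+\sum_im_i(1)\sum_{k\le K}\gap_i(k)
\le c'\Big(1+\max_{k\le K}\|\tilde q^k\|\Big).
\]
It follows that $\tilde q$ is bounded and has square-summable increments. The same is then true of $q$, $p$ and $z$. Moreover, $\sum_k\gap_i(k)<\infty$, whichever fixed point was subtracted.

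Since $q^{k+1}-q^k\to0$, we have $p^k-S_0q^k\to0$, and hence $q^k-N(S_0q^k)\to0$. By demiclosedness, every weak cluster point of $(q^k)$ is a fixed point of $N\circ S_0$. Take two cluster points, translate one of them to $0$, and call the other $\bar q$. Put $\bar p=S_0\bar q$. From $\|\bar q_i\|\le\|\bar p_i\|$ and $\|\bar p\|\le\|\bar q\|$ we obtain $\|\bar p_i\|=\|\bar q_i\|$ and $S_0\bar p=\bar q$. The gaps relative to $0$ and to $\bar q$ are both summable. Subtracting them shows that the series
\[
\sum_k\big(\langle p^k,\bar p\rangle-\langle q^k,\bar q\rangle\big)=\sum_k\langle p^k-S_0q^k,\bar p\rangle
\]
converges. Write $S-S_0=(1-\zeta^{-1})S_1$. The coefficients of $S_1$ are absolutely summable, and $S_1(1)=S'(1)$. The $K$th partial sum is therefore $\langle S'(1)q^K,\bar p\rangle$ plus a convergent term. Passing to the two cluster points gives
\begin{equation}\label{zero}
\langle S'(1)\bar q,\bar p\rangle=0 .
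\end{equation}

For real $\zeta>1$, the matrix $\tilde S(\zeta)$ is a Poisson average of its boundary values. Thus \eqref{contr} gives $\|\tilde S(\zeta)\|^2\le1-2c(1-1/\zeta)$, and so
\[
\sum_id_i(\zeta)^2\big(\|(S(\zeta)\bar q)_i\|^2-\|\bar q_i\|^2\big)\le-2c(1-1/\zeta)\|d(\zeta)\bar q\|^2 .
\]
Each bracket vanishes at $\zeta=1$. Divide by $\zeta-1$, let $\zeta\downarrow1$, and use \eqref{equal}. We obtain $\langle S'(1)\bar q,\bar p\rangle\le-c\|\bar q\|^2$, so $\bar q=0$ by \eqref{zero}.

Hence $(q^k)$ converges weakly, and so do $(z^k)$ and $(p^k)$. By \eqref{cons}, the sequences $(x_1^k)$ and $(x_2^k)$ converge weakly to one solution.
\end{proof}

We turn to the converse, beginning with its elementary part.

\begin{lemma}\label{basic}
For a convergent method, $\hat\Phi$ is stable, $S(1)=S_0$, and $\kappa:=\ee^\top S'(1)\ee>0$. Moreover, whenever $N_10=N_20=0$,
\begin{equation}\label{unif}
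\sum_{k\ge0}\|q^{k+1}-q^k\|^2\lesssim\|z^0\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\HH=\mathbb R$. Constant maps $N_i$ correspond to affine operators $A_i$ with positive slopes. For $N_i=0$ the only solution is $0$. The limit of $\hat\Phi^kz^0$ then satisfies $\Phi z=z$ and $\Gamma z=0$, so it is zero. Thus $\hat\Phi$ is stable. For $N\equiv q$ we have $p^k\to S(1)q$, and the limit satisfies \eqref{cons}. Hence $S(1)=S_0$.

If \eqref{unif} failed, rescaling would give orbits with $\|z^0\|=2^{-l}$, $l=1,2,\dots$, for each of which the sum exceeds one. Their direct sum is an orbit for a solvable problem, and its increments are not square summable. This is impossible, since $q^k$ is a Lipschitz function of $z^k$.

Suppose that $|\zeta|>1$ and $S(\zeta)q=\ell q$ with $q\ne0$ and $|\ell|\ge1$. Then $q^k=\zeta^kq$ is an orbit on $\HH=\mathbb C$ for $N_i=\Id/\ell$, contrary to \eqref{unif}. Now continue the simple eigenvalue $-1$ of $S_0$ to an analytic eigenvalue $\ell(\zeta)$ of $S(\zeta)$. It satisfies $\ell'(1)=\kappa$, and $|\ell(\zeta)|<1$ for $|\zeta|>1$. If $\ell+1$ had a zero of order at least two at $1$, its real part would be negative along some ray entering $|\zeta|>1$. Thus $\kappa\ne0$, and real $\zeta>1$ give $\kappa>0$.
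\end{proof}

Write $\zeta=\mathrm e^{\ii\omega}$ with $|\omega|\le\pi$. Put $w_0=1$ and $w_j=|1-\zeta^j|^2$ for $j\ge1$. For a positive measure on the unit circle, define
\[
V(\Sigma)=\int|1-\zeta|^2\tr d\Sigma,\qquad g_{ij}(\Sigma)=\int w_j\tr(Q_i\,d\Sigma).
\]
The next lemma compensates for negative gaps by adding a slowly decaying orbit.

\begin{lemma}\label{res}
Suppose that the method is convergent, and let $K$ be a sufficiently large integer. Put $\varpi_0=1$ and $\varpi_j=\min\{1,j^2/K\}$ for $j\ge1$. If $\tau\ge0$ and $g_{ij}(\Sigma)\ge-\tau\varpi_j$ for $i=1,2$ and $0\le j\le K$, then
\[
V(\Sigma)\lesssim|\Sigma|/K+\tau .
\]
\end{lemma}
\begin{proof}
Let $\zeta=\rho\mathrm e^{\ii\omega}$ with $\rho=1-\Lambda/K$ and $|\omega|\le K^{-1/2}$. Here $\Lambda$ is a constant to be chosen, and $K\to\infty$. We have
\[
\ee^\top(Q_1+Q_2)\ee\ge|\ee^\top S\ee|^2-1\ge\frac{2\kappa\Lambda-c}{K}-o(1/K),
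\]
with $c$ independent of $\Lambda$. Let $q(\zeta)=\ee+t\ee'$, where $t=\ee^\top(Q_1-Q_2)\ee/(4\alpha)$. By \eqref{local}, $t=O(1/K)$, and both numbers $q^*Q_iq$ equal $\frac12\ee^\top(Q_1+Q_2)\ee+o(1/K)$. Fix $\Lambda$ so that they are at least $1/K$ for all large $K$.

Apply Lemma~\ref{real} to $Kqq^*$ times the uniform probability measure on this arc. We have $|\zeta^k-\zeta^l|^2\ge2\rho^{k+l}(1-\cos(k-l)\omega)$ and $\rho^{2K}\gtrsim1$. For $j\geq1$, the average of $1-\cos j\omega$ over the arc is $\gtrsim\varpi_j$. After multiplication by a constant, we obtain a formal orbit with
\[
\|z^0\|^2\lesssim K,\qquad \gap_i(k)\ge1,\qquad \gap_i(k,l)\ge\varpi_{|k-l|}\qquad(0\le k,l\le K,\ k\ne l).
\]
Multiply it by $\sqrt\tau$ and take its direct sum with the formal orbit of $\Sigma$. All gaps of the sum are nonnegative up to time $K$. Lemma~\ref{real} and \eqref{unif} now give $KV(\Sigma)\lesssim|\Sigma|+\tau K$.
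\end{proof}

The mass $|\Sigma|$ can be arbitrarily large compared with $V(\Sigma)$ when $\Sigma$ concentrates near $\zeta=1$. The main step is to remove it from the estimate.

\begin{lemma}\label{gain}
For a convergent method there is a constant $C_1$ such that $V(\Sigma)\le C_1\varepsilon$ whenever $\varepsilon\ge0$ and $g_{ij}(\Sigma)\ge-\varepsilon$ for all $i,j$.
\end{lemma}
\begin{proof}
\emph{Step 1: a scaling near $\zeta=1$.} This step uses the two-block scaling argument familiar from \cite{Doyle}. The off-diagonal entries of $S_0$ both equal $-\alpha$. Hence $f(\omega)=|S_{12}/S_{21}|$ is smooth and even near $0$, with $f(0)=1$. Choose $W=\diag(1,w)$ with $w^2=S_{12}/S_{21}$. The matrix $T=WSW^{-1}$ is complex symmetric. By Takagi's factorization, $Ty=\sigma\bar y$ for some $y\ne0$, where $\sigma=\|T\|$. The unit vector $q$ proportional to $W^{-1}y$ satisfies $|(Sq)_i|=\sigma|q_i|$ for both $i$.

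For small $\omega\ne0$, apply Lemma~\ref{res} to the point mass $qq^*$ at $\zeta$, with $K=\lceil\Lambda'/\omega^2\rceil$ and a constant $\Lambda'\ge4$. Since $w_j\le2\Lambda'\varpi_j$ there, we get $\omega^2\lesssim\omega^2/\Lambda'+\Lambda'\max\{0,1-\sigma^2\}$. For large $\Lambda'$ this gives $1-\sigma^2\gtrsim\omega^2$. Consequently, there are $c,\delta_0>0$ with
\begin{equation}\label{f}
Q_1+fQ_2=W^*(T^*T-I)W\preceq-c\omega^2I\qquad(|\omega|\le\delta_0).
\end{equation}
Since $f-1=O(\omega^2)$, there is also a constant $c'$ such that
\begin{equation}\label{upper}
Q_1+Q_2\preceq c'|1-\zeta|^2I\qquad(|\zeta|=1).
\end{equation}

\emph{Step 2: bounded Fourier coefficients.} Put $V=V(\Sigma)$. We may assume $\varepsilon\le V$. By \eqref{upper}, $g_{1j}(\Sigma)+g_{2j}(\Sigma)\lesssim V$. Each term is at least $-V$, so $|g_{ij}(\Sigma)|\lesssim V$. Let $d\mu_i=\tr(Q_i\,d\Sigma)$ and $b_l=\int\cos l\omega\,d\mu_2$. Since $w_j=2-2\cos j\omega$ for $j\ge1$, it follows that
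\begin{equation}\label{coef}
|b_l|\lesssim V\qquad(l\in\mathbb Z).
\end{equation}

\emph{Step 3: replacing the low frequencies.} Fix a smooth even function $\chi$ with values in $[0,1]$, equal to one on $[-\frac12,\frac12]$ and supported in $[-1,1]$. Let $\delta$ be a small power of two, and put
\[
K=\delta^{-2},\qquad\chi_\delta=\chi(\cdot/\delta),\qquad
d\eta=\chi_\delta(\omega)\sum_{|l|\le2K}b_l\mathrm e^{\ii l\omega}\,\frac{d\omega}{2\pi}.
\]
By Cauchy--Schwarz and \eqref{coef}, the total variation of the real measure $\eta$ is $\lesssim V\sqrt{\delta K}=V\delta^{-1/2}$.

Let $f_1=-f$ and $f_2=1$. By \eqref{f}, $\mu_i\le f_i\mu_2$ on $|\omega|\le\delta$. Four integrations by parts show that the $l$th Fourier coefficient of $\chi_\delta f_i$ is $O(\delta^{-3}l^{-4})$. For $j\le K$, the coefficients of the even function $w_j\chi_\delta f_i$ with $|l|>2K$ therefore have absolute sum $O(\delta^3)$. Hence
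\begin{equation}\label{match}
g_{ij}(\chi_\delta\Sigma)\le\int w_j\chi_\delta f_i\,d\mu_2=\int w_jf_i\,d\eta+O(V\delta^3)\qquad(0\le j\le K).
\end{equation}

Define $d\Sigma'=qq^*\,d|\eta|/(2\alpha)$, where $q=\delta^{-1/2}\ee\pm\delta^{1/2}\ee'$ and the sign is that of the density of $\eta$. Then $|\Sigma'|\lesssim V\delta^{-3/2}$, and \eqref{local} gives
\[
\tr(Q_i\,d\Sigma')=f_i\,d\eta+O(\delta)\,d|\eta| .
\]
We have $w_j\le4\varpi_j$ on $|\omega|\le\delta$, and $\varpi_j\ge\delta^2$. Thus \eqref{match} implies
\[
g_{ij}(\Sigma')\ge g_{ij}(\chi_\delta\Sigma)-O(V\delta^{1/2})\varpi_j\qquad(0\le j\le K).
\]
Put $\Sigma_\delta=(1-\chi_\delta)\Sigma$. Lemma~\ref{res} applies to $\Sigma_\delta+\Sigma'$ with $\tau=\varepsilon\delta^{-2}+O(V\delta^{1/2})$, and it yields
\begin{equation}\label{high}
V(\Sigma_\delta)\lesssim\delta^2|\Sigma_\delta|+V\delta^{1/2}+\varepsilon\delta^{-2}.
\end{equation}

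\emph{Step 4: conclusion.} The Fourier coefficients of $\chi_\delta(f-1)$ are $O(\min\{\delta^3,\delta l^{-2}\})$, so their absolute sum is $O(\delta^2)$. By \eqref{f}, \eqref{upper} and \eqref{coef},
\begin{align*}
cV(\chi_\delta\Sigma)&\le-\int\chi_\delta\,(d\mu_1+f\,d\mu_2)\\
&=-g_{10}(\Sigma)-g_{20}(\Sigma)+\int(1-\chi_\delta)\,d(\mu_1+\mu_2)-\int\chi_\delta(f-1)\,d\mu_2\\
&\lesssim\varepsilon+V(\Sigma_\delta)+V\delta^2 .
\end{align*}
Hence the right-hand side of \eqref{high} also bounds $V$, up to a constant.

For fixed $\omega$, the sum of $\delta^2(1-\chi_\delta(\omega))$ over all powers of two is $\lesssim\omega^2$. Therefore $\sum_\delta\delta^2|\Sigma_\delta|\lesssim V$. Given a large integer $L$, some power of two $\delta\in[4^{-L},2^{-L}]$ thus satisfies $\delta^2|\Sigma_\delta|\lesssim V/L$. For this $\delta$ we obtain $V\lesssim V/L+16^L\varepsilon$, with an implied constant independent of $L$. Fixing $L$ large enough proves the lemma.
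\end{proof}

\begin{theorem}[Transposition principle]\label{main}
Let $n=2$, and let each operator range over all maximal monotone operators or over all cocoercive operators with a given constant, as above. With convergence understood as in Definition~\ref{conv}, the following are equivalent:

{\rm 1.} The method \eqref{alg} is convergent.

{\rm 2.} The method \eqref{alg} satisfies {\rm(M)}.

{\rm 3.} The transposed method \eqref{talg} is convergent.
\end{theorem}
\begin{proof}
Lemma~\ref{suff} shows that 2 implies 1. Assume 1, and consider
\[
\mathcal L(\Sigma,h)=V(\Sigma)+\sum_{i,j}h_{ij}g_{ij}(\Sigma).
\]
Here $\Sigma$ ranges over the weak$^*$ compact convex set of positive measures with $|\Sigma|=1$. The array $h$ ranges over the finitely supported nonnegative arrays of sum at most $C_1$. By Lemma~\ref{gain}, $\inf_h\mathcal L(\Sigma,h)\le0$ for every $\Sigma$. The function $\mathcal L$ is affine in each argument and continuous in $\Sigma$, so the minimax theorem \cite{Fan} gives $\inf_h\max_\Sigma\mathcal L\le0$. Testing with point masses, we find for each $l\geq1$ an array $h^l$ such that the functions $m_i^l=\sum_jh_{ij}^lw_j$ satisfy
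\[
m_1^lQ_1+m_2^lQ_2\preceq\big(1/l-|1-\zeta|^2\big)I .
\]

These functions are uniformly bounded, so a subsequence converges weak$^*$ in $L^\infty$ to a pair $m_1,m_2$. The nonconstant Fourier coefficients of $m_i^l$ are $-h_{ij}^l$, and its mean is at least $2\sum_{j\ge1}h_{ij}^l$. By Fatou's lemma, $m_i$ has the form \eqref{mult}, except that so far we know only $h_0=m_i(1)\ge0$. The inequality in (M) holds almost everywhere, and then everywhere by continuity. Its $(\ee,\ee)$ entry and \eqref{local} give $m_1(1)+m_2(1)>0$. The argument for \eqref{equal} gives $m_1(1)=m_2(1)$. Both functions are therefore multipliers, and 2 follows with Lemma~\ref{basic}.

It remains to show that (M) is invariant under transposition. Stability of $\hat\Phi$ is invariant, and so is $S(1)=S_0$, because $S_0$ is symmetric. Multipliers are bounded above and away from zero, and they may be rescaled. The last requirement of (M) is thus equivalent to
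\[
\|M^{1/2}SM^{-1/2}\|^2\le1-c|1-\zeta|^2\qquad(|\zeta|=1)
\]
for some $c>0$ and some diagonal matrix $M$ of multipliers. By \eqref{swap}, the same inequality holds for $S^\top$ with the two multipliers exchanged.
\end{proof}

\subsection{Convergence rates}
We return to the general classes \eqref{class}. Let $R_K$ be the supremum of $\|z^K-z^*\|/\|z^0-z^*\|$ over all Hilbert spaces, all admissible oracles, all fixed points $z^*$ of the iteration and all $z^0\ne z^*$. These numbers are finite and satisfy $R_{K+L}\le R_KR_L$. Hence the \emph{worst-case rate} $\varrho=\lim_KR_K^{1/K}$ exists.

\begin{theorem}\label{rate}
Let $n=2$, and let both oracles range over classes of the form \eqref{class}. Then \eqref{alg} and \eqref{talg} have the same worst-case rate.
\end{theorem}
\begin{proof}
Say that $(\mathrm M_\rho)$ holds if $\rho$ exceeds the spectral radius of $\hat\Phi$ and $m_1Q_1+m_2Q_2\prec0$ on $|\zeta|=\rho$ for some multipliers on that circle. By \eqref{swap}, this condition is invariant under transposition. It suffices to prove that $\varrho=\inf\{\rho:(\mathrm M_\rho)\text{ holds}\}$. In the definition of $R_K$ we may assume $z^*=0$ and $N0=0$.

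Assume $(\mathrm M_\rho)$, and factor $m_i=|d_i|^2$. Then $\sigma=\max_{|\zeta|=\rho}\|dSd^{-1}\|<1$. By Lemma~\ref{hard},
\[
\|dq\|_K\le\|dp\|_K\le\sigma\|dq\|_K+c\|z^0\|,
\]
with $c$ independent of $K$ and of the problem. Thus $\sum_k\rho^{-2k}\|q^k\|^2$ is at most a constant times $\|z^0\|^2$. Now \eqref{lin} gives $R_K=O(\rho^K)$, so $\varrho\le\rho$.

Conversely, let $\rho>\varrho$. The choice $N=0$ shows that $\rho$ exceeds the spectral radius of $\hat\Phi$. Suppose that $(\mathrm M_\rho)$ fails. In the space of continuous Hermitian matrix functions on the circle, the convex cone of all $m_1Q_1+m_2Q_2$ then misses the open cone of negative definite functions. The Hahn--Banach and Riesz theorems give a nonzero positive measure with
\[
\int\tr(Q_i\,d\Sigma)\ge0,\qquad\int|1-\zeta^{-j}|^2\tr(Q_i\,d\Sigma)\ge0\qquad(i=1,2,\ j\ge1).
\]
By Lemma~\ref{real}, there is an orbit with $N0=0$, $q^0\ne0$ and $\|z^k\|=\rho^k\|z^0\|$. Since $q^0\ne0$ forces $z^0\ne0$, this contradicts $\rho>\varrho$.
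\end{proof}

\begin{corollary}\label{cor}
Given finite real sequences $\varphi,\psi,\tilde\psi$, consider
\[
y^k=\sum_{j\ge0}\tilde\psi_jx^{k-j},\qquad
x^{k+1}=J_{\gamma A}\Big(\sum_{j\ge0}\varphi_jx^{k-j}-\gamma\sum_{j\ge0}\psi_jBy^{k-j}\Big).
\]
Exchanging $\psi$ and $\tilde\psi$ preserves convergence for maximal monotone $A$ and $\beta$-cocoercive $B$. It also preserves the worst-case rate on every pair of classes \eqref{class}. In particular, FRB and RFB have the same worst-case rate on these classes for every stepsize.
\end{corollary}
\begin{proof}
Use the stored values of $x$ and $By$ as the state. There is no idle memory. Identify each coefficient sequence with a polynomial in $\zeta^{-1}$. If an iteration starts with the call of $B$, the transfer matrix, indexed by $(A,B)$, is
\[
G=\frac{\gamma}{1-\zeta^{-1}\varphi}\begin{pmatrix}1&\psi\\ \zeta^{-1}\tilde\psi&\zeta^{-1}\psi\tilde\psi\end{pmatrix}.
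\]
The exchanged recursion, with iterations starting at the resolvent, has transfer matrix $G^\top$. Its normalized transfer matrix is therefore $S^\top$. In both cases the nonzero eigenvalues of $\hat\Phi$ are the nonzero roots of $\zeta=(1-\gamma a_1)(\varphi-\gamma a_2\psi\tilde\psi)$. Conditions (M) and $(\mathrm M_\rho)$ involve only $S$ and the spectral radius of $\hat\Phi$, so the preceding proofs apply.
\end{proof}

\section{Counterexamples}\label{s4}
Both examples are built on the Davis--Yin method \cite{DY}. We absorb its stepsize into the operators, so that the usual condition $\gamma<2\beta$ reads $\beta>1/2$. For $\theta,\nu\ge0$, define the reflections
\[
(\RR_jw)^k=w^k+\theta(w^k-w^{k-j}),\qquad(\EE w)^k=w^k+\nu(w^k-w^{k-1}).
\]
Their inverses are stable averaging recursions. In this section, values at negative times belong to the initial state. Consider the method
\begin{equation}\label{F}
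\begin{gathered}
X=\RR_2J_C\RR_2^{-1}z,\qquad b=B\EE^{-1}X,\qquad Y=\RR_3J_A\RR_3^{-1}(2X-z-b),\\
z^{k+1}=z^k+Y^k-X^k .
\end{gathered}
\end{equation}
Its state consists of $z^k$, the last two inputs and outputs of $J_C$, the last three of $J_A$, and the last input of $B$. With $\iota=1/(\zeta-1)$, its transfer matrix in the order $C,B,A$ is
\[
\diag(\RR_2,\EE,\RR_3)^{-1}
\begin{pmatrix}\iota+1&\iota&\iota\\ \iota+1&\iota&\iota\\ \iota+2&\iota+1&\iota+1\end{pmatrix}
\diag(\RR_2,1,\RR_3).
\]
Transposing the middle matrix is the same as reversing the order of its indices. The transpose of \eqref{F} therefore has the transfer matrix of
\begin{equation}\label{R}
\begin{gathered}
X=\RR_3^{-1}J_A\RR_3z,\qquad b=\EE^{-1}BX,\qquad Y=\RR_2^{-1}J_C\RR_2(2X-z-b),\\
z^{k+1}=z^k+Y^k-X^k .
\end{gathered}
\end{equation}
All eigenvalues of the matrix $\Phi$ of \eqref{F}, other than $1$, lie in the open unit disc. So if an orbit of \eqref{R} is a sum of modes $\zeta^k$ with $|\zeta|\ge1$ and $\zeta\ne1$, its oracle calls also occur along an orbit of the transpose \eqref{talg}.

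\begin{lemma}\label{Fconv}
Let $\beta>1/2$ and $\theta\ge0$. If $\nu=0$, then \eqref{F} is convergent for maximal monotone $A,C$ and $\beta$-cocoercive $B$. If $\nu>0$, the same holds when $B$ is also the gradient of a convex function $h$. Both statements remain true when $C$ is omitted and $X=z$.
\end{lemma}
\begin{proof}
In a constant state with zero oracle outputs, all stored vectors and oracle inputs equal $z$. Hence there is no idle memory.

Let $(x_A,u_A)$ and $(x_C,u_C)$ be the graph points produced by the resolvents, and let $y=\EE^{-1}X$. Then
\[
(X,z-X)=\RR_2(x_C,u_C),\qquad(Y,2X-z-b-Y)=\RR_3(x_A,u_A).
\]
Let $T$ be the Davis--Yin map. It is nonexpansive, and $J_C$ maps its fixed points onto the solutions \cite{DY}. Choose a fixed point $z^*$, and subtract the corresponding constant orbit. For $k\ge0$, put
\[
a_k=\langle x_A^k,u_A^k\rangle\ge0,\qquad c_k=\langle x_C^k,u_C^k\rangle\ge0,\qquad
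\pi_k=\langle y^k,b^k\rangle\ge\beta\|b^k\|^2 .
\]
For $k\ge3$, monotonicity gives
\begin{align*}
\langle X^k,z^k-X^k\rangle
&=c_k+\theta(c_k-c_{k-2})+\theta(1+\theta)\langle x_C^k-x_C^{k-2},u_C^k-u_C^{k-2}\rangle\\
&\ge c_k+\theta(c_k-c_{k-2}),
\end{align*}
and likewise for $A$ with lag three. If $\nu>0$, normalize $h$ so that $h(0)=0$ and $\nabla h(0)=0$ in the translated variables, and put $h_k=h(y^k)\in[0,\pi_k]$. If $\nu=0$, put $h_k=0$. Convexity gives $\langle X^k,b^k\rangle\ge\pi_k+\nu(h_k-h_{k-1})$.

With $r=X-Y$, we have the identity
\[
\|z-r\|^2=\|z\|^2-2\langle X,z-X\rangle-2\langle Y,2X-z-b-Y\rangle-2\langle X,b\rangle-\|r\|^2+2\langle r,b\rangle .
\]
Also $2\langle r^k,b^k\rangle\le(\|r^k\|^2+2\pi_k)/\sqrt{2\beta}$. Hence the nonnegative quantity
\[
\phi_k=\|z^k\|^2+2\theta(c_{k-1}+c_{k-2}+a_{k-1}+a_{k-2}+a_{k-3})+2\nu h_{k-1}
\]
satisfies
\[
\phi_{k+1}\le\phi_k-2(a_k+c_k)-\big(1-1/\sqrt{2\beta}\big)\big(\|r^k\|^2+2\pi_k\big)\qquad(k\ge3).
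\]
Return to the original variables. We have shown that $z$ has square-summable increments and that $\|z^k-z^*\|$ converges for every fixed point $z^*$.

The reflections and their inverses have absolutely summable coefficients with sum one, and the oracles are Lipschitz. So every sequence in \eqref{F} is bounded and has square-summable increments. Each differs by $o(1)$ from its counterpart in a Davis--Yin step at $z^k$. Thus $z^k-Tz^k\to0$, and Opial's lemma gives $z^k\rightharpoonup\bar z$ with $T\bar z=\bar z$.

Finally, the operator $(x,u)\mapsto((A+B)x+u,\ C^{-1}u-x)$ is maximal monotone. At $(x_A^k,u_C^k)$ it has values tending strongly to zero. Since $x_A^k+u_C^k\rightharpoonup\bar z$, every weak cluster point of $(x_A^k)$ equals $J_C\bar z$. The remaining sequences therefore converge weakly as required.
\end{proof}

\subsection{Three operators}
\begin{theorem}\label{three}
Let $\beta>1/2$ and $\nu=0$, so that \eqref{F} is convergent for every $\theta\ge0$. For all sufficiently large $\theta$, there are maximal monotone $A,C$ and a $\beta$-cocoercive $B$ on $\mathbb R^5$ such that $0$ is a zero of $A+B+C$ and the transpose of \eqref{F} has an exponentially growing orbit. For $\beta=1$ it suffices that $\theta\ge7$.
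\end{theorem}
\begin{proof}
Identify $\mathbb R^5$ with $\mathbb C\times\mathbb C\times\mathbb R$, and put $t=5\beta$. In each factor, let the sequences in \eqref{R} be $\zeta^k$ times the following amplitudes:
\[
\begin{array}{c|cccc}
\zeta&z&X&Y&b\\\hline
\mathrm e^{\ii\pi/3}&2&1&\ii\sqrt3&-4\ii/\sqrt3\\
\mathrm e^{2\ii\pi/3}&t/(1-\zeta)&t&0&5/2\\
-1&t&t&-t&5/2
\end{array}
\]
Each row satisfies $\zeta z=z+Y-X$. The required graph points $(x,u)$ are $\RR_3(X,z-X)$ for $A$, $(X,b)$ for $B$, and $\RR_2(Y,2X-z-b-Y)$ for $C$. In each factor, compute $\re\bar xu$ for $A$ and $C$, and $\re\bar xu-\beta|u|^2$ for $B$. Since $|\RR_j(\zeta)|^2=1+\theta(1+\theta)|1-\zeta^j|^2$, the resulting triples are
\begin{gather*}
\omega_A=\big((1+2\theta)^2,\ -t^2/2,\ 0\big),\qquad
\omega_B=\beta\,\big(-16/3,\ 25/4,\ 25/4\big),\\
\omega_C=\big(1+3\theta(1+\theta),\ 0,\ -t(2t-5/2)\big).
\end{gather*}
If $6\nmid j$, the three values of $|1-\zeta^j|^2$ form one of the triples $(1,3,4)$, $(3,3,0)$, $(4,0,4)$. For large $\theta$, each of these has a positive inner product with each of $\omega_A,\omega_B,\omega_C$. For $\beta=1$, the most restrictive condition is $1+3\theta(1+\theta)>150$, which holds for $\theta\ge7$. The triple $(1,1,1)$ is a positive combination of the three, so its inner products are positive too.

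Now replace each $\zeta$ by $\rho\zeta$ with $\rho>1$. Keep the amplitudes $X,Y,b$, and set $z=(Y-X)/(\rho\zeta-1)$. For $\rho$ close to one, these finitely many strict inequalities persist. Because
\[
|(\rho\zeta)^k-(\rho\zeta)^l|^2=(\rho^k-\rho^l)^2+\rho^{k+l}|1-\zeta^{k-l}|^2,
\]
the graph points together with $(0,0)$ form monotone sets for $A$ and $C$, and a $\beta$-cocoercive set for $B$. Extend the first two to maximal monotone operators. Extend the third by applying Kirszbraun's theorem to $\Id-2\beta B$. The resulting orbit has $\|X^k\|=\rho^k\|X^0\|$.
\end{proof}

\subsection{Two convex functions}
\begin{theorem}\label{convex}
Omit $C$ from \eqref{F}, and take $\beta=5/9$ and $\nu=1/2$. Let $A=\partial g$ and $B=\nabla h$, where $g$ is proper, lower semicontinuous and convex, and $h$ is convex with $1/\beta$-Lipschitz gradient. The method is convergent on this class for every $\theta\ge0$. For all sufficiently large $\theta$, its transpose has a nonconstant periodic orbit on a solvable problem of this class in $\mathbb R^4$.
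\end{theorem}
\begin{proof}
Convergence follows from Lemma~\ref{Fconv}. Without $C$, the update in \eqref{R} is $z^{k+1}=X^k-b^k$, and $u=\EE b$ is the gradient of $h$ at $X$. We use two modes in $\mathbb C^2$.

For $\zeta=\mathrm e^{\ii\pi/3}$, take $X=1$, $z=1+\varepsilon$ and $b=1-\zeta(1+\varepsilon)$. At $\varepsilon=0$ we have $u=1-\ii\sqrt3/2$, and so $\re\bar u(X-\beta u)=1/36$. Fix $\varepsilon>0$ so small that this quantity stays positive. For $\zeta=\mathrm e^{2\ii\pi/3}$, take $X=u=t>0$, $b=t/\EE(\zeta)$ and $z=(X-b)/\zeta$.

We claim that, for suitable $t$ and $\theta$, both sequences of pairs $(y,w)=(X-\beta u,u)$ and $(y,w)=\RR_3(X,z-X)$ satisfy
\begin{equation}\label{cyc}
\langle w^l,y^l-y^{l+j}\rangle=\sum_\zeta\re\big(\bar wy(1-\zeta^j)\big)\ge0\qquad(j=1,\dots,5).
\end{equation}
Consider the first sequence. For $j=3$ only the first mode contributes, and its contribution is positive. For the other $j$ the second mode contributes $\frac32(1-\beta)t^2$. Fix $t$ so large that \eqref{cyc} holds. For the second sequence, the first mode contributes $(1+2\theta)^2\varepsilon(1-\cos(j\pi/3))$. The contribution of the second mode does not depend on $\theta$. Hence \eqref{cyc} holds for large $\theta$.

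For either sequence, $a=\langle w^l,y^l\rangle$ does not depend on $l$. Averaging \eqref{cyc} over a period shows that $a\ge0$. The convex function
\[
F(y)=\max\Big\{-a,\ \max_l\langle w^l,y-y^l\rangle\Big\}
\]
then satisfies $w^l\in\partial F(y^l)$ and $0\in\partial F(0)$. Let $g$ be this function for the second sequence. Let $h$ be the Moreau envelope, with parameter $\beta$, of this function for the first sequence. Then $\nabla h$ is $1/\beta$-Lipschitz, $\nabla h(X^k)=u^k$, and $0$ minimizes $g+h$. The sequences above form an orbit of period six.
\end{proof}

\begin{remark}\label{nonlin}
Linear problems do not decide convergence for two operators. Let $\mathcal D=(2-\zeta^{-1})^L$, and consider
\[
X=J_Az,\qquad Y=\mathcal D^{-1}J_C\mathcal D(2X-z),\qquad z^{k+1}=z^k+Y^k-X^k .
\]
For linear $C$ this is the Douglas--Rachford method with geometrically decaying errors, so it converges. Now let $\zeta=\mathrm e^{2\pi\ii/5}$. Take $(z,X,Y)=(4,2,4\zeta-2)$ in the mode $\zeta$, and $(z,X,Y)=(0,1,1)$ in the mode $\zeta^2$. The values of $\re\bar xu$ are $(4,-1)$ for $A$ and $(-|4\zeta-2|^2|\mathcal D(\zeta)|^2,\,|\mathcal D(\zeta^2)|^2)$ for $C$. We have $|1-\zeta^{2j}|\le2|1-\zeta^j|$ and $|2-\zeta^{-2}|>|2-\zeta^{-1}|$. So for large $L$ both sets of graph points, together with $(0,0)$, are monotone. The method therefore has an orbit of period five on a solvable problem.
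\end{remark}

\section{Discussions and conclusions}\label{s5}
The appearance of FRB and RFB as the two reductions of \eqref{wxc} reflects a general symmetry. For two maximal monotone or cocoercive operators, convergence in the sense of Definition~\ref{conv} needs to be proved for only one member of a transposed pair. The same is true of the worst-case linear rate on the classes \eqref{class}. For three operators, and for two convex functions, the transposed method needs its own analysis and may fail to converge.

Three questions remain. Monotone Lipschitz forward operators are described by two inequalities and do not form a class \eqref{class}, and we do not know whether the principle holds for them. Square summability enters through \eqref{unif}, and it is open whether it can be dropped from Definition~\ref{conv}. Finally, our positive results quantify over all Hilbert spaces, and they do not decide whether the principle holds in a fixed finite dimension.

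\end{document}
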